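# Asynchronous Multi-Player Bandits without Collision Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In many shared-resource systems, agents come and go at unknown times and cannot tell a collision from an arm that paid nothing. Known multi-player bandit algorithms with worst-case $\sqrt T$ regret need the players to share a clock. We show that this is unnecessary. Our players are anonymous and have no collision information, common clock or shared randomness. An oblivious adversary chooses their rewards, arrivals and departures. With $K$ arms and fewer than $S$ changes of population, we obtain regret $\widetilde O(K^{15/2}\sqrt{ST})$. A lower bound of $\Omega(\sqrt{ST})$ holds even for known, constant rewards, so the dependence on $S$ and $T$ is optimal up to logarithmic factors.

## 1 Introduction

Multi-player bandits model devices that share wireless channels without a central controller (Boursier & Perchet, 2024). Players who pull the same arm receive nothing, so they must coordinate while they learn. Existing guarantees fall into two groups.

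- **Synchronous.** The players share a clock, and usually start together and stay to the end. They can then exchange messages through collisions at agreed times. For a fixed population, $\sqrt T$ regret is achievable even when rewards are adversarial and collisions are not reported (Gan, 2026).
- **Asynchronous.** The players start at unknown times and have no common clock. Known results assume stochastic rewards. Their bounds grow like $\Delta^{-2}$ in the gap $\Delta$ between arms (Boursier & Perchet, 2019; Fan et al., 2025), which does not give a worst-case $\sqrt T$ rate.

Boursier & Perchet (2019) argued that synchronization amounts to permitting communication. They proposed studying the model with neither synchronization nor collision information instead. Its minimax regret has remained open. We determine its dependence on the horizon and on the number of population changes, while also allowing departures and adversarial rewards.

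**Table 1.** Regret guarantees, omitting factors that depend on the numbers of arms and players. Here $m$ is the size of a fixed population.

| Work | Rewards | Population | Collision information | Common clock | Regret |
|---|---|---|---|---|---|
| Rosenski et al. (2016) | stochastic, known gap | arrivals, departures | yes | yes | $\widetilde O(\sqrt{ST})$, gap-dependent |
| Boursier & Perchet (2019) | stochastic | arrivals | no | no | $O(\Delta^{-2}\log T)$ |
| Fan et al. (2025) | stochastic | arrivals, departures | yes | no | $\widetilde O(\sqrt T+\Delta^{-2})$ |
| Bubeck et al. (2020) | adversarial | fixed, labeled | no | yes | $\widetilde O(T^{1-1/(2m)})$ |
| Gan (2026) | adversarial | fixed, labeled | no | yes | $\widetilde O(\sqrt T)$ |
| **Theorem 4.1** | adversarial | arrivals, departures | no | no | $\widetilde O(\sqrt{ST})$ |

**Contributions.** First, we construct a reliable channel between players who share no clock and no secret. The adversary can imitate a player by setting rewards to zero, but with high probability it cannot forge a message. Second, we give a coordination protocol that survives the silent departure of any player, and a learner that needs only infrequent communication. Third, we prove the regret bound in Table 1 and a lower bound that matches it in $S$ and $T$ up to logarithms.

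**Related work.** The closest result is that of Gan (2026), who obtains regret $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for labeled players who start together. That work replaces shared randomness by a privately chosen row of a public table, taught through reward observations. We also use such a table, but its rows must be identified at unknown time shifts by an unknown, changing set of players. Bande & Veeravalli (2019) allow a changing population with adversarial rewards, with rate $T^{3/4}$ already for a fixed population.

We draw on three further lines of work. First, a non-zero reward certifies that no collision occurred, which Shi & Shen (2021) and Huang et al. (2022) use for signaling. We analyze the number of non-zero observations separately from the data attached to them, as Wei et al. (2023) do for zero-inflated rewards. Second, our learner combines exponential weights (Auer et al., 2002), weight sharing (Herbster & Warmuth, 1998) and systematic sampling (Madow, 1949). Its randomly timed correction is a variant of the lazy resampling of Geulen et al. (2010) and Bubeck et al. (2020). Finally, we use leases (Gray & Cheriton, 1989), the sampling argument of Newman (1991), and the method of independent repetitions for adversaries who know a random table (Impagliazzo & Kabanets, 2010; Chung et al., 2020).

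## 2 Asynchronous Multi-Player Bandits

**Setup.** There are $K\ge2$ arms and $T$ rounds. An adversary who knows the strategy fixes rewards $g_t\in[0,1]^K$ and a schedule in advance. Each player $v$ is active during an interval starting at round $a_v$, and $m_t\le K$ players are active in round $t$. A player who pulls arm $i$ observes only its reward
$$g_t(i)\times\mathbf 1\{\text{no other player pulls } i\}.$$
All players run the same program with independent private randomness. Rounds have common boundaries, but $v$ knows only its own clock $c_v(t)=t-a_v+1$. It is not told $t$, $m_t$ or its departure time.

Write $g_t(A)=\sum_{i\in A}g_t(i)$. The regret against sets $A_t^*\subseteq[K]$ with $|A_t^*|=m_t$ is
$$\mathcal R(T)=\sum_{t=1}^T g_t(A_t^*)-\mathbb E[\text{total reward of all players}].$$
We assume that $[T]$ splits into at most $S$ intervals, called *segments*, on which both $A_t^*$ and the set of active players are constant. The strategy knows $K$, $T$ and $S$. The usual stochastic regret is covered by taking $A_t^*$ to be the $m_t$ best arms and averaging over the rewards.

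Each player replaces its reward by a Bernoulli variable with that mean. At most one player observes any entry $g_t(i)$, so this is equivalent to rounding all rewards independently in advance. We therefore assume binary rewards. The *mass* of a round is $s_t=\sum_i g_t(i)$, and that of an interval is $s(J)=\sum_{t\in J}s_t$. The regret incurred on $J$ is at most $s(J)$.

Since $KT\le K^{15/2}\sqrt{ST}$ when $T\le K^{13}S$, we assume $T>K^{13}S$.

**Why direct approaches fail.** One could restart a synchronous algorithm after each change. The players would then have to detect the change and agree on a starting round, although the adversary can silence every arm for any length of time. One could instead make players switch rarely, so that others can find and avoid them. This runs into the $T^{2/3}$ barrier for bandits with switching costs (Dekel et al., 2014).

### 2.1 Communication through non-zero rewards

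Messages are encoded as *words* of $\ell=O(K\log(KT))$ bits, which suffices for the messages of Section 2.2. Set
$$\delta=(KT)^{-3},\quad \varepsilon_0=\frac1{48K},\quad \Lambda=\lceil4K\varepsilon_0^{-2}\log(KT)\rceil,\quad \varepsilon=\frac1{96K\Lambda},\quad N=2(\Lambda+1)(KT)^{10},$$
$$n_0=\lceil4K\varepsilon_0^{-2}\log(2TN)\rceil,\qquad n=\lceil2K\varepsilon^{-2}(\ell+2\log(2TN))\rceil,\qquad B=3000nK^2.$$
Then $n\ge n_0$ and $B=O(K^{12}\log^3(KT))$.

The strategy contains a fixed table, known to the adversary:
$$\sigma_k(c,w)\in[K],\qquad k\in[N],\quad c\in[T+1],\quad w\in\{0,1\}^\ell\cup\{\bot\}.$$
On arrival, player $v$ draws a uniform *key* $k_v\in[N]$. An *address* is a pair $(k,a)$ of a key and a hypothetical arrival round. The true address of $v$ is $(k_v,a_v)$. We use global time for notation, but players need only time differences. All times in a message to $(k,a)$ are encoded relative to $a$.

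In each round an active player is either *bound*, meaning that it follows a prescribed sequence of arms, or *open*. An open player $v$ holds at most two messages and a *directory* of at most $\Lambda$ addresses. It takes one of the following actions.

- With probability $1/(4K)$, it advertises its address by pulling $\sigma_{k_v}(c_v(t),\bot)$.
- For each address $(k,a)$ in its directory and each message, with probability $1/(8K\Lambda)$ it pulls $\sigma_k(t-a+1,w)$. Here $w$ encodes the message for that address. We call $w$ *pending* for $(k,a)$ in this round, whether or not this action is selected.
- With the remaining probability, at least $1-1/(2K)$, it *probes* a uniformly random arm.

A *success* is a probe with reward one. A success cannot occur on an arm that another player is pulling, and the following two tests look for this effect. Both are run after each open round, once enough successes are available.

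**Directory test.** Let $(t_j,I_j)_{j\le n_0}$ be the rounds and arms of the player's last $n_0$ successes, in chronological order. After round $t$, an address $(k,a)$ with $t-T<a\le t_1$ *passes* if $k$ is not the player's own key and
$$\#\{j:\sigma_k(t_j-a+1,\bot)=I_j\}\le(1-\varepsilon_0)n_0/K.$$
For each key with a passing address, the directory keeps the one with the smallest $a$. The directory is empty initially and whenever more than $\Lambda$ keys pass.

**Message test.** Player $v$ *hears* $w$ if its last $n$ successes satisfy
$$\#\{j:\sigma_{k_v}(c_v(t_j),w)=I_j\}\le(1-\varepsilon)n/K.$$

A directory may contain fictitious players planted by the adversary. This does little harm, because each real player listens only on its own secret row.

**Lemma 2.1.** *For the strategy completed below, there is a table for which at most $\Lambda$ keys pass any directory test, and for which the following holds. For all rewards and schedules, with probability at least $1-2\delta$ the keys are distinct and every test satisfies:*

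1. *No address $(k_v,a)$ with $a<a_v$ passes.*
2. *If $v\ne u$ was open at each of $u$'s last $n_0$ successes, then $(k_v,a_v)$ passes $u$'s test.*
3. *If $v$ hears $w$, then $w$ was pending for $(k_v,a_v)$ at one of $v$'s last $n$ successes.*
4. *If $w$ was pending for $(k_v,a_v)$ at all of these successes, then $v$ hears $w$.*

Let $f_t$ be the number of arms that have reward one and are not pulled by a bound player. Put $\varphi(J)=K^{-1}\sum_{t\in J}f_t$, and let $C_v(J)$ count the successes of $v$ in $J$.

**Lemma 2.2.** *With probability at least $1-\delta$, whenever a player $v$ is open throughout an interval $J$,*
$$\varphi(J)/10-n\le C_v(J)\le2\varphi(J)+n.\tag{1}$$
*Suppose that (1) and the conclusions of Lemma 2.1 hold. Let $u\ne v$ be open throughout $J$, and let one of them have at least $100n$ successes in $J$. Then, after the last round of $J$, player $v$ hears every message that $u$ held throughout $J$.*

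### 2.2 Election and leases

Set
$$\rho=\sqrt{\frac{S}{K^{11}T}},\qquad \lambda=\lceil2\log(KT)\rceil,\qquad D=\lceil2\lambda/\rho\rceil.$$
Our assumption on $T$ gives $K/T\le\rho<1$.

One player is *older* than another if it arrived earlier, with ties broken by key. An open player always holds its *hello*, a message containing its key and arrival round.

A leader divides its time into *terms*. In a term it may issue a *lease*, a message that prescribes everyone's arms until the term ends. The lease contains the first and last rounds of the term, an ordered roster of keys, and the vector $y$ and seed index defined in Section 3. Term lengths above $T$ are encoded as $T$.

> **Algorithm 1: Program of each player**
>
> Draw a key and become open. While not a leader, do the following after each open round $t$.
>
> 1. If you hear a lease that lists your key and covers round $t+1$, be bound to it until it expires, and then become open again.
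> 2. Otherwise, become a leader if there is a round $t'$ such that you were open throughout $[t',t]$, heard no older player's hello after any of these rounds, and had at least $100n$ successes in $[t'+D,t]$.
>
> As a leader, run consecutive terms, starting in the next round. At the first round $b$ of a term, independently draw a uniform seed index and a length $L$ with $\mathbb P(L\ge j)=(1-\rho)^{j-1}$. Run the following stages, stopping after round $\tau=b+L-1$.
>
> 3. **Roll call.** Stay open for $100n$ successes. Form the roster from your own key, with rank $0$, and the keys in the hellos you now hear. Issue the lease.
> 4. **Announcement.** Stay open and hold the lease for $100n$ more successes.
> 5. **Play.** Be bound to the lease.
>
> After round $\tau$, apply Algorithm 2.

Malformed words are ignored, and a fixed rule chooses among several leases. A leader whose roster exceeds $K$ issues nothing and stays open for that term.

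Let $\mathcal G_0$ be the event that the conclusions of Lemmas 2.1 and 2.2 hold and every term has length at most $D$. At most $KT$ terms are started, and $\mathbb P(L>D)\le e^{-2\lambda}$. Hence $\mathbb P(\mathcal G_0)\ge1-4\delta$.

**Lemma 2.3.** *The following hold on $\mathcal G_0$.*

1. *An active leader is the oldest active player. All leases of earlier leaders have expired when it is elected.*
2. *In a segment with at least one player, the rounds before the first term that starts in the segment have mass at most $2KD+B$. If there is no such term, this bounds the mass of the whole segment.*
3. *Consider a term that starts in a segment, up to the end of that segment. Everyone is open during the roll call. The roster, if formed, consists exactly of the active players. Whenever the leader is bound, everyone is bound to its lease.*

## 3 Learning with Infrequent Updates

A lease freezes the distribution of play for about $1/\rho$ rounds. To compensate, the next lease amplifies the last update of the term by about $1/\rho$. Since the term ends at a geometric time, this recovers in expectation the reward lost by freezing. Set
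$$\eta=\frac1{200KD},\qquad\gamma=\frac\lambda D,\qquad\kappa=\frac{1-\rho}{\rho},\qquad Q=2^KT.$$
Then $200K\eta\le\rho$ and $\rho/3\le\gamma\le\rho/2$.

For each $m\in[K]$, the leader stores two distributions $p,q$ on the $m$-subsets of $[K]$. The entries of $p$ are positive multiples of $1/Q$, and $q\ge p/2$. Initially $p=q$ is any such distribution. For $\theta\in\mathbb R^K$, write
$$\langle p,\theta\rangle=\sum_Ap(A)\theta(A),\qquad p[\theta](A)\propto p(A)e^{\eta\theta(A)}.$$

**Playing a lease.** For a roster of size $m$, let $x_i=(1-\gamma)q(i\in A)+\gamma m/K$. Round each $x_i$ up or down to a multiple $y_i$ of $1/(4T)$, using a fixed rule that preserves the sum $m$. Tile $[0,m)$ by half-open intervals of lengths $y_1,\dots,y_K$.

The seed index selects a sequence $U\in[0,1)^T$ from a fixed public list, supplied by Lemma 3.2. In round $t$, the player of rank $r\in\{0,\dots,m-1\}$ pulls the arm whose interval contains $(mU_{t-b+1}+r)\bmod m$. Since $y_i\le1$, these arms are distinct. For uniform $U$, each rank pulls arm $i$ with probability $\pi_i=y_i/m$. As $x_i\ge1/(3T)$, we have $y_i\ge x_i/2$, and so
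$$\pi_i\ge\frac{\gamma}{2K},\qquad\pi_i\ge\frac{p(i\in A)}{8K}.\tag{2}$$

> **Algorithm 2: Update after a term, for each $m$**
>
> 1. For each round in which the leader was bound to a lease of size $m$, pulled arm $I_t$ and received $R_t$, set $z'_t=R_te_{I_t}/\pi_{I_t}$. Set $z'_t=0$ in all other rounds. Let $Z'_t=\sum_{j=b}^tz'_j$.
> 2. If $\eta\|Z'_\tau\|_1\le1$, set $p^+=p[Z'_\tau]$ and $d'=p[Z'_\tau]-p[Z'_{\tau-1}]$. Otherwise set $p^+=p$ and $d'=0$.
> 3. Choose a distribution $p_{\rm new}\ge(1-1/T)p^+$ whose entries are positive multiples of $1/Q$. Set $q_{\rm new}=p_{\rm new}+\kappa d'$.

Step 3 is possible because the integers $\lfloor(1-1/T)Qp^+(A)\rfloor+1$ sum to at most $Q$. The next lemma gives $\kappa d'\ge-p^+/4$. Thus $q_{\rm new}$ is always a distribution, and $q_{\rm new}\ge p_{\rm new}/2$.

**Lemma 3.1.** *Let $z$ be $0$ or $e_i/\pi_i$, let $0\le\theta'\le\theta$, and suppose $\eta\|\theta+z\|_1\le1$. Then $d(\theta)=p[\theta+z]-p[\theta]$ satisfies*
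$$d(\theta)\ge-44K\eta\,p[\theta+z],\qquad\|d(\theta)\|_1\le88K\eta,\qquad\|d(\theta)-d(\theta')\|_1\le352K\eta^2\|\theta-\theta'\|_1.$$

We compare each term with an ideal one in which the lease is followed from round $b$. Fix $m,p,q$, an $m$-set $A^*$, and binary rewards $(g_t)_{t\ge b}$ that vanish from round $b+T$ on. Let $I_t$ be the arm prescribed to rank $0$, and let $W$ be the total prescribed reward in $[b,\tau]$. Define
$$z_t=\frac{g_t(I_t)}{\pi_{I_t}}e_{I_t},\qquad Z_t=\sum_{j=b}^tz_j,\qquad d_t=p[Z_t]-p[Z_{t-1}],\qquad\Gamma_t=\sum_{j\ge t}(1-\rho)^{j-t}g_j.$$
Let $J_b$ be the longest interval starting at $b$ with mass at most $B$, and put $Y=\sum_{t\in J_b}z_t$. Finally, let
$$\Xi=\sum_{t=b}^\tau g_t(A^*)-\langle p,\Gamma_b\rangle-\kappa\langle d_\tau,\Gamma_{\tau+1}\rangle-\frac1\eta\log\frac{p[Z_\tau](A^*)}{p(A^*)}.$$

Let $\bar f_t$ count the arms with reward one that are not prescribed to ranks $1,\dots,m-1$. Call the seed *regular* if $\eta\|Z_{b+D-1}\|_1\le1$ and every interval $J$ with $s(J)\ge2020nK^2$ satisfies $K^{-1}\sum_{t\in J}\bar f_t\ge1010n$.

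**Lemma 3.2.** *There is a list of sequences, indexed by $O(K+\log T)$ bits, such that for all choices above,*
$$\mathbb P(\text{the seed is not regular})\le\frac{2\delta}T,\qquad\mathbb E\|Y\|_1\le B+1,\qquad\mathbb E[\langle q,\Gamma_b\rangle-W]\le2K,\qquad\mathbb E\,\Xi\le2K.$$

## 4 Theory

We first fix the list from Lemma 3.2 and then the table from Lemma 2.1. The resulting strategy uses private randomness only.

**Theorem 4.1.** *For all $K\ge2$ and $1\le S\le T$, there is a strategy for anonymous players, with no collision information, common clock or shared randomness, such that*
$$\mathcal R(T)\le C\,K^{15/2}\sqrt{ST}\,\log^3(KT)$$
*for all rewards, schedules and comparators with at most $S$ segments. Here $C$ is a universal constant.*

The proof establishes
$$\mathcal R(T)\lesssim\frac{SK^2\log^2(KT)}{\rho}+KB\,(S+\rho T).\tag{3}$$
The first term pays for recovering and relearning after each change. The second pays for communication. A roll call can last many rounds when rewards are scarce, but its cost is controlled by its mass.

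The value of $S$ is used only to choose $\rho$. If the strategy is tuned for $S=1$ and faces $S$ segments, (3) still gives $\widetilde O(K^{15/2}S\sqrt T)$. In particular, when $m$ players arrive at arbitrary times and stay, as in Boursier & Perchet (2019), the regret is $\widetilde O(\mathrm{poly}(K)\sqrt T)$. This requires no assumption on the gaps or the smallest mean, and no knowledge of $m$.

## 5 Discussion

**Optimality in $S$ and $T$.** For $S=1$, the single-player lower bound is already $\Omega(\sqrt T)$ (Auer et al., 2002). For larger $S$, silent departures force the rate $\sqrt{ST}$ even when there is nothing to learn about the arms.

**Proposition 5.1.** *Let $2\le S\le T$. Suppose arm 1 always pays one, all other arms pay zero, and the players know this. Every strategy has regret at least $\sqrt{ST}/14$ on some schedule with at most $S$ segments. This holds even with identities, a common clock, shared randomness and collision information.*

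For each fixed $K$, the minimax regret is therefore $\widetilde\Theta(\sqrt{ST})$, with or without those four resources.

**Limitations.** We do not determine the optimal power of $K$, and for a fixed synchronous population the bound of Gan (2026) is smaller. Our table and list are obtained by the probabilistic method, and the strategy is not computationally efficient. We also leave open whether $\sqrt{ST}$ is attainable without knowing $S$.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Bande, M. and Veeravalli, V. Multi-user multi-armed bandits for uncoordinated spectrum access. *ICNC*, 2019.
- Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Boursier, E. and Perchet, V. A survey on multi-player bandits. *JMLR*, 2024.
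- Bubeck, S., Li, Y., Peres, Y., and Sellke, M. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.
- Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- Fan, J., Zhao, C., Li, S., and Wang, S. Decentralized asynchronous multi-player bandits. arXiv preprint, 2025.
- Gan, C. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- Gray, C. and Cheriton, D. Leases: An efficient fault-tolerant mechanism for distributed file cache consistency. *SOSP*, 1989.
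- Herbster, M. and Warmuth, M. Tracking the best expert. *Machine Learning*, 1998.
- Huang, W., Combes, R., and Trinh, C. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.
- Impagliazzo, R. and Kabanets, V. Constructive proofs of concentration bounds. *RANDOM*, 2010.
- Madow, W. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- Newman, I. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- Rosenski, J., Shamir, O., and Szlak, L. Multi-player bandits: A musical chairs approach. *ICML*, 2016.
- Shi, C. and Shen, C. On no-sensing adversarial multi-player multi-armed bandits with collision communications. *IEEE Journal on Selected Areas in Information Theory*, 2021.
- Wei, H., Wan, R., Shi, L., and Song, R. Zero-inflated bandits. arXiv:2312.15595, 2023.

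## Appendix A. Proofs of the Lemmas in Section 2

### A.1 Proof of Lemma 2.1

Draw all entries of the table independently and uniformly. We show that the result has the required properties with positive probability. For a given test, call a success a *hit* if its arm equals the table entry with which it is compared.

**Step 0: Concentration along successes.** Fix a listener, a starting round, and a condition that is determined before the pulls of each round. Suppose that, whenever the condition holds, the probability of a hit given the past and a success is

(a) exactly $1/K$, or

(b) at most $(1-2\varepsilon')/K$.

Consider the event that $n'$ further successes occur, the condition holds at each of the first $n'$, and their number of hits is at most $(1-\varepsilon')n'/K$ in case (a), or exceeds this threshold in case (b). Its probability is at most
$$\exp\big(-\varepsilon'^2n'/(2K)\big).\tag{4}$$

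To see this, let $X$ be Bernoulli with mean $1/K$ in case (a) and $(1-2\varepsilon')/K$ in case (b). Take $\xi<0$ in case (a) and $\xi>0$ in case (b). At each of the first $n'$ successes at which the condition holds, multiply by $e^{\xi\mathbf 1\{\text{hit}\}}/\mathbb Ee^{\xi X}$. The product is a nonnegative supermartingale. Markov's inequality gives the binomial Chernoff bounds, which imply (4).

**Step 1: Directories are short.** Fix $n_0$ distinct rounds and an arm for each. By the binomial Chernoff bound, a given key has a passing address with probability at most $2Te^{-\varepsilon_0^2n_0/(2K)}$. Distinct keys have independent rows. A union bound over rounds, arms and sets of $\Lambda+1$ keys shows that some test admits more than $\Lambda$ keys with probability at most
$$(KT)^{n_0}\Big(2TNe^{-\varepsilon_0^2n_0/(2K)}\Big)^{\Lambda+1}\le(KT)^{n_0}e^{-\varepsilon_0^2n_0(\Lambda+1)/(4K)}\le\frac1{2TN}.$$
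Call the table *short* if no such test exists.

**Step 2: A pruned run with random rows.** Fix the rewards, the schedule, distinct keys for the players, a set $\mathcal X$ of other keys, and all rows except those of the players. In the *pruned run*, directories are formed while disregarding all keys in $\mathcal X$ and all addresses $(k_v,a)$ with $a<a_v$. Property 1 still refers to whether the latter addresses pass the test. We claim that one of properties 1–4 fails in this run with probability at most $\delta/12$.

Extend $c_v(t)=t-a_v+1$ to all $t$. Everything before the pulls of round $t$ depends on row $k_v$ only through entries with clock less than $c_v(t)$. The pulls themselves use only clocks at most $c_v(t)$. In particular, the entries with clock $c_v(t)$ are independent and uniform given the past.

For property 1, fix $a<a_v$ and enlarge the past at round $t$ by all entries of row $k_v$ with clock less than $t-a+1$. The tested entry has clock $t-a+1>c_v(t)$. It is independent of this past and of all pulls in round $t$, so case (a) applies.

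For property 3, suppose $w$ is not pending for $(k_v,a_v)$. Then no player uses $\sigma_{k_v}(c_v(t),w)$ in round $t$, and case (a) again applies.

For properties 2 and 4, some player other than the listener selects the tested entry with probability $\beta$, equal to $1/(4K)$ or $1/(8K\Lambda)$ respectively. Let $E$ be the event that some player selects this entry. Consider the case in which the sender selects it and all other open players probe. All open players then pull independent uniform arms, so conditionally on the past,
$$\mathbb P(E\cap\text{success})\ge\beta\Big(1-\frac1{2K}\Big)^{K-1}\Big(1-\frac1K\Big)^{K-1}\frac{f_t}K\ge\frac{\beta f_t}{6K}.$$
Also $\mathbb P(\text{success})\le f_t/K$. On $E$, a success cannot be a hit. On $E^c$, the entry is independent of all pulls. Therefore
$$\mathbb P(\text{hit}\mid\text{success})=\frac{\mathbb P(E^c\mid\text{success})}K\le\frac{1-\beta/6}K.$$
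This is case (b), with $\varepsilon'=\varepsilon_0$ or $\varepsilon$ respectively.

There are at most $KT$ pairs of a listener and a round in which it is active. There are at most $KT$ players, each with at most $2T$ addresses. By (4), the total failure probability is at most
$$\big(2K^2T^3+2KT\,2^\ell e^{-\ell}\big)(2TN)^{-2}\le\delta/12.$$

**Step 3: One table for all adversaries.** Fix the rewards and schedule. Say that a run *fails* if its keys are distinct and one of properties 1–4 is violated. Let $F(\sigma)$ be the failure probability of the actual strategy with table $\sigma$.

Run $r=KT$ copies with the same table and independent private randomness. An ordered pair of copies *overlaps* if a player's key in the second is either a player's key in the first or passes some directory test in the first. Given a short table, a pair overlaps with probability at most $\nu=(KT)^2(\Lambda+1)/N$. Our choice of $N$ gives $2r^2\nu=\delta^2$. Hence, for a short table with $F=F(\sigma)\ge\delta$,
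$$\mathbb P(\text{all copies fail and no pair overlaps}\mid\sigma)\ge F^r-r^2\nu F^{r-2}\ge\delta^r/2.\tag{5}$$

Now prune each copy, taking $\mathcal X$ to be the players' keys in the other copies. If no pair overlaps, each actual run agrees with its pruned run through the round of its first violation. So on the event in (5), all keys are distinct and all pruned runs fail.

Condition on distinct keys and on the rows belonging to no player of any copy. Each pruned run then depends only on its own rows and private randomness, so these runs are independent. By Step 2, the event in (5) has probability at most $(\delta/12)^r$ under a random table. Comparing with (5),
$$\mathbb P(\sigma\text{ is short and }F(\sigma)\ge\delta)\le2\cdot12^{-KT}.$$

There are $2^{KT}$ binary reward sequences. A schedule can be described using $K$ seats, each of which is empty, retained or newly occupied in each round. So there are at most $3^{KT}$ schedules up to relabeling. Since
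$$2\cdot6^{KT}12^{-KT}+\frac1{2TN}<1,$$
some short table has $F(\sigma)<\delta$ for all rewards and schedules. Finally, two players share a key with probability at most $(KT)^2/N\le\delta$. ∎

### A.2 Proof of Lemma 2.2

Fix any table. Given the past, an open player succeeds with a probability $\mu_t\in[f_t/(6K),f_t/K]$. The lower bound comes from the event that all open players probe. Starting from any fixed round, and summing over the player's open rounds, both
$$\exp\Big(C_v-(e-1)\sum\mu_t\Big)\qquad\text{and}\qquad\exp\Big((1-e^{-1})\sum\mu_t-C_v\Big)$$
are supermartingales. Markov's inequality and a union bound show that (1) fails with probability at most $2KT^2e^{-n}\le\delta$.

For the second claim, (1) gives $\varphi(J)\ge41n$. Each round contributes at most one to $\varphi$. We can therefore split $J$ into consecutive intervals $J_1,J_2$ with $\varphi(J_1),\varphi(J_2)\ge20n$.

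By (1), $u$ has at least $n\ge n_0$ successes in $J_1$. Properties 1 and 2 and the bound on directory size then put $(k_v,a_v)$ in its directory throughout $J_2$. So the word encoding the message is pending for $(k_v,a_v)$ throughout $J_2$. By (1), $v$ has at least $n$ successes there, and property 4 applies. ∎

### A.3 Proof of Lemma 2.3

By property 3, every message that is heard was held by a real player, and its times are decoded correctly.

**Step 1: Elections.** We use induction on the election round. Suppose $v$ is elected after round $t$, using the interval $[t',t]$.

We first show that no lease issued by then has a term meeting $[t'+D,t]$. Such a term would have started after $t'$, so its roll call would lie in $[t',t]$. By Lemma 2.2, $v$ would have heard the hello of its leader $u$ at the end of that roll call. By induction, $u$ was the oldest active player when elected. Since $v$ was either active then or arrived later, $u$ is older than $v$. This contradicts the election rule.

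It follows that all earlier leases have expired and that every active player is open throughout $[t'+D,t]$. An older player active in round $t$ would have been active throughout that interval. By Lemma 2.2, $v$ would have heard its hello, again a contradiction. Thus $v$ is the oldest active player. Later arrivals are younger, which proves part 1.

**Step 2: Recovery.** Let the segment start at $t_0$, and let $u$ be its oldest player. If $u$ is already a leader, its next term starts within $D$ rounds.

Otherwise there is no leader until $u$ is elected. Earlier leases expire before $t_0+D$. From then until the election, everyone is open and $f_t=s_t$. By (1), after further mass at most $20nK+K$, player $u$ has $n$ successes within the segment. By property 3, it then hears no older player's hello for the rest of the segment.

After $D$ more rounds and further mass at most $1010nK+K$, inequality (1) guarantees the election. The total mass is at most $2KD+1030nK+2K\le2KD+B$. The same bound holds if the segment ends earlier.

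**Step 3: A term within a segment.** By part 1, all earlier leases have expired when the term starts, so everyone is open during the roll call. At its end, the leader hears every other active player's hello by Lemma 2.2. Its last $n$ successes lie within the roll call, so property 3 excludes all other hellos.

A non-leader who remains open throughout the announcement hears the lease at its end, by Lemma 2.2. Hence everyone is bound by the time the leader is. ∎

## Appendix B. Proofs of the Lemmas in Section 3

### B.1 Proof of Lemma 3.1

The case $z=0$ is trivial. Otherwise let
$$x=p[\theta](i\in A),\qquad c=e^{\eta/\pi_i}-1,\qquad\alpha=\frac{xc}{1+xc}.$$
Direct calculation gives
$$d(\theta)=\alpha\big(p[\theta](\,\cdot\mid i\in A)-p[\theta]\big).\tag{6}$$
We have $p[\theta]\le e\,p$ and $c\le2\eta/\pi_i$. By (2), $\alpha\le xc\le16eK\eta\le44K\eta$. This gives the norm bound. Since $p[\theta+z]\ge(1-\alpha)p[\theta]$, it also gives
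$$d(\theta)\ge-\alpha p[\theta]\ge-xc\,p[\theta+z]\ge-44K\eta\,p[\theta+z].$$

Let $\zeta=\eta\|\theta-\theta'\|_1\le1$, and let $\alpha'$ be the coefficient for $\theta'$. Replacing $\theta'$ by $\theta$ changes each entry of the two distributions in (6) by a factor in $[e^{-\zeta},e^\zeta]$. The same holds for $x$, and hence for $\alpha$. Since $e^\zeta-1\le2\zeta$,
$$\|d(\theta)-d(\theta')\|_1\le2|\alpha-\alpha'|+4\zeta\alpha'\le8\zeta\alpha'\le352K\eta\zeta.\qquad∎$$

### B.2 Proof of Lemma 3.2

In Steps 1–3, the coordinates of $U$ are independent and uniform. The $z_t$ are then independent, with $\mathbb Ez_t=g_t$ and $\|z_t\|_1\le2K/\gamma\le1/\eta$.

**Step 1: Regularity.** Put $\xi=\gamma/(2K)$. Then $\mathbb Ee^{\xi\|z_t\|_1}\le1+2\xi K=1+\gamma$, so
$$\mathbb P(\eta\|Z_{b+D-1}\|_1>1)\le e^{\gamma D-\xi/\eta}=e^{-99\lambda}.$$
Arm $i$ is prescribed to one of ranks $1,\dots,m-1$ with probability $(m-1)y_i/m\le1-1/K$. Thus the independent variables $\bar f_t/K\in[0,1]$ have means at least $s_t/K^2$. By the Chernoff bound, a fixed interval violates regularity with probability at most $e^{-252n}$. The seed is therefore irregular with probability at most $e^{-99\lambda}+T^2e^{-252n}\le\delta/T$.

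**Step 2: The quantities $Y$ and $W$.** We have $\mathbb E\|Y\|_1=s(J_b)\le B$. Since $\mathbb P(\tau\ge t)=(1-\rho)^{t-b}$ and $y_i\ge q(i\in A)-\gamma-1/(4T)$,
$$\mathbb EW=\sum_iy_i\Gamma_b(i)\ge\langle q,\Gamma_b\rangle-\frac K\rho\Big(\gamma+\frac1{4T}\Big)\ge\langle q,\Gamma_b\rangle-K.$$

**Step 3: The quantity $\Xi$.** Write $p_t=p[Z_{t-1}]=p+\sum_{j=b}^{t-1}d_j$. Since $L$ is independent of $U$,
$$\begin{aligned}\mathbb E\sum_{t=b}^\tau\langle p_t,g_t\rangle&=\langle p,\Gamma_b\rangle+\sum_{j\ge b}(1-\rho)^{j+1-b}\langle\mathbb Ed_j,\Gamma_{j+1}\rangle\\&=\langle p,\Gamma_b\rangle+\kappa\,\mathbb E\langle d_\tau,\Gamma_{\tau+1}\rangle.\end{aligned}\tag{7}$$
The last equality uses $\mathbb P(\tau=j)=\rho(1-\rho)^{j-b}$.

The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives
$$\frac1\eta\log\frac{p[Z_\tau](A^*)}{p(A^*)}\ge\sum_{t=b}^\tau\Big(z_t(A^*)-\langle p_t,z_t\rangle-\eta\,p_t(I_t\in A)\|z_t\|_1^2\Big).$$
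Moreover,
$$\mathbb E\,p_t(i\in A)\le p(i\in A)\,\mathbb Ee^{\eta\|Z_{t-1}\|_1}\le p(i\in A)(1+2K\eta)^{t-b}.$$
Take expectations and apply (7) and (2). Since $(1-\rho)(1+2K\eta)\le1-\rho/2$,
$$\mathbb E\,\Xi\le8K^2\eta\sum_{t\ge b}\big[(1-\rho)(1+2K\eta)\big]^{t-b}\le\frac{16K^2\eta}\rho\le K.$$

**Step 4: A short list.** After averaging over $L$, each of $\mathbf 1\{\text{irregular}\}$, $\|Y\|_1$, $W$ and $\Xi$ is a function of $U$. Each is bounded in absolute value by $10KT^2$, because $1/\rho\le T/K$, $\|z_t\|_1\le6T$, and
$$\frac1\eta\Big|\log\frac{p[Z_\tau](A^*)}{p(A^*)}\Big|\le\|Z_\tau\|_1\le6T^2.$$
These functions are determined by $m,p,y,A^*$ and $KT$ reward bits. Their number is therefore at most
$$H=4K(Q+1)^{2^K}(4T+1)^K2^{K+KT}.$$
Draw $M=\lceil2(10KT^2)^2(T/\delta)^2\log(4H)\rceil$ independent sequences. By Hoeffding's inequality and a union bound, with positive probability every one of these functions has its list average within $\delta/T$ of its expectation. Fix such a list. Steps 1–3 give the four claims.

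Finally, $\log M=O(K+\log T)$. Neither $M$ nor $N$ depends on $\ell$, so the choice of word length is not circular. ∎

## Appendix C. Proof of Theorem 4.1

Segments with no players contribute nothing. Fix a segment with $m\ge1$ players and comparator $A^*$. Consider the terms $e=1,2,\dots$ that its oldest player starts within the segment. For each, let $(p_e,q_e)$ be that player's stored pair for size $m$. Define the ideal quantities of Section 3 with all rewards after the segment replaced by zero. These definitions make sense even if communication fails.

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and all these terms, over all segments, have regular seeds. There are at most $T$ such terms, so $\mathbb P(\mathcal G^c)\le6\delta$. Steps 1–3 are pathwise on $\mathcal G$. This matters because the duration of an announcement can depend on the length and seed being announced.

**Step 1: The cost of communication.** Consider the part of a term within the segment. In each of its first two stages, the leader has fewer than $100n$ successes before the stage's last round. By (1), the rounds before that last round have $\varphi<1010n$.

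In the roll call $f_t=s_t$, so its mass is at most $1010nK+K$. In the announcement, only ranks $1,\dots,m-1$ can be bound, so $f_t\ge\bar f_t$. By regularity, its mass is at most $2020nK^2+K$. The sum is at most $B$.

Thus all the leader's open rounds lie in $J_b$. By Lemma 2.3, everyone follows the lease in the remaining rounds. The reward of the term within the segment is therefore at least $W-B$.

**Step 2: Actual and ideal updates.** Consider any term except the last one of the segment. The actual estimates equal the ideal ones, except that an initial part within $J_b$ is replaced by zero. Hence $0\le Z_t-Z'_t\le Y$ for $t\le\tau$. By regularity and $L\le D$, the check in Algorithm 2 passes. It follows that
$$\log p_e[Z_\tau](A^*)\le\log p_{e+1}(A^*)+\frac2T+\eta\|Y\|_1.\tag{8}$$

If $\tau\notin J_b$, then $z'_\tau=z_\tau$, and Lemma 3.1 gives $\|d_\tau-d'\|_1\le352K\eta^2\|Y\|_1$. If $\tau\in J_b$, both vectors vanish when $s_\tau=0$, so Lemma 3.1 gives $\|d_\tau-d'\|_1\le176K\eta s_\tau$. Since $0\le\Gamma_{\tau+1}(A)\le K/\rho$ and $200K\eta\le\rho$,
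$$\kappa\langle d_\tau-d',\Gamma_{\tau+1}\rangle\le\|Y\|_1+\frac K\rho s_\tau\mathbf 1\{\tau\in J_b\}.\tag{9}$$

**Step 3: Summing within a segment.** For every term but the last, $q_{e+1}=p_{e+1}+\kappa d'_e$ and $b_{e+1}=\tau_e+1$. For the last term, $\Gamma_{\tau+1}=0$, and its contribution involving $d'$ is read as zero. Therefore
$$\sum_e\Big(\langle p_e,\Gamma_{b_e}\rangle+\kappa\langle d'_e,\Gamma_{\tau_e+1}\rangle\Big)\le\sum_e\langle q_e,\Gamma_{b_e}\rangle+\frac K\rho.\tag{10}$$
Here $K/\rho$ bounds $\langle p_1-q_1,\Gamma_{b_1}\rangle$.

Next, telescope (8). Using $p_1(A^*)\ge1/Q$, and $p_e[Z_\tau](A^*)\le1$ for the last term, we get
$$\frac1\eta\sum_e\log\frac{p_e[Z_{\tau_e}](A^*)}{p_e(A^*)}\le\frac{\log Q+2}\eta+\sum_e\|Y_e\|_1.\tag{11}$$

For each term, define
$$V=\Xi+\langle q,\Gamma_b\rangle-W+B+2\|Y\|_1+\frac K\rho s_\tau\mathbf 1\{\tau\in J_b\}.$$
Combine part 2 of Lemma 2.3, Step 1, the definition of $\Xi$, and (9)–(11). On $\mathcal G$, the realized regret of the segment is at most
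$$2KD+B+\frac K\rho+\frac{\log Q+2}\eta+\sum_eV_e.\tag{12}$$

**Step 4: Taking expectations.** Given the history before a term, $V$ depends only on its fresh length and seed. Also
$$\mathbb E[s_\tau\mathbf 1\{\tau\in J_b\}]\le\rho\,s(J_b)\le\rho B.$$
By Lemma 3.2, the conditional expectation of $V$ is at most $4K+3B+2+KB\le4KB$. The term lengths are independent and geometric, so a segment $J$ contains at most $1+\rho|J|$ of these term starts in expectation.

The bounds in Step 4 of Appendix B.2 also give $V\ge-10KT^2$ on every outcome. The realized regret is always at most $KT$. Summing (12) over segments and taking unconditional expectations therefore incurs an error of at most $6\delta(KT+10KT^3)=O(1)$. Hence
$$\mathcal R(T)\le S\Big(2KD+B+\frac K\rho+\frac{\log Q+2}\eta\Big)+4KB(S+\rho T)+O(1).$$
Since $D=O(\rho^{-1}\log(KT))$ and $\log Q=O(K+\log T)$, this proves (3).

Finally, substitute $B=O(K^{12}\log^3(KT))$ and $\rho=\sqrt{S/(K^{11}T)}$. As $T>K^{13}S$ implies $K^{13}S\le K^{13/2}\sqrt{ST}$, the theorem follows. ∎

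## Appendix D. Proof of Proposition 5.1

Let the comparator contain arm 1. The regret of every round is then nonnegative.

**Step 1: One block.** Two players arrive at the start of a block of at least $h^2$ rounds. Split its first $h^2$ rounds into $h$ windows of length $h$. First suppose both players stay. Each collision costs one. So either the expected regret is at least $h/2$, or some window is free of collisions with probability more than $1/2$.

In the second case, consider the two schedules in which one of the players leaves just before that window. Couple all three runs using the same randomness. If the window is free of collisions when both stay, each survivor has the same actions and observations in that window as when both stay.

In each of these rounds, at most one of the two pulls arm 1. On this event, the regrets under the two departure schedules sum to at least $h$. Hence one of them has expected regret at least $h/4$. In all cases, some schedule with at most two segments costs at least $h/4$.

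**Step 2: Repetition.** Take $j=\lfloor S/2\rfloor\ge S/3$ blocks with new players in each, and put $h=\lfloor\sqrt{T/j}\rfloor$. Add any remaining rounds to the last block. The behavior within a block does not depend on the schedules of the others, so we may choose the worst schedule for each. The total regret is at least
$$\frac{jh}4\ge\frac{\sqrt{jT}}8\ge\frac{\sqrt{ST}}{14}.\qquad∎$$
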